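# Quantum-State Oblivious Transfer over Erasure Channels: Simulation-Based Capacity for ε ≥ 0.161 and Third-Order Asymptotics for ε < 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider oblivious transfer of quantum states over the qubit erasure channel with erasure probability $\epsilon$, assisted only by two-way classical communication, when either party may be malicious. Chou proved that the capacity is $\min\{\epsilon,1-\epsilon\}$ when simulation-based security is required together with exact privacy conditions on honest executions, one of which must hold for every erasure pattern. We show that under correctness and simulation-based security alone, with vanishing error, the capacity is strictly larger for every $0<\epsilon<1/2$. It equals $\min\{(1+\epsilon)/3,\,1-\epsilon\}$ for $\epsilon\ge0.161$, and it is $\frac\epsilon2\log\frac1\epsilon+O(\epsilon)$ as $\epsilon\to0$. We also sharpen Chou's theorem under its original requirements. For $\epsilon<1/2$ and fixed errors, we determine the largest message size up to an additive constant, where the previous gap had order $\sqrt n$ at blocklength $n$. In that regime, for large $n$, malicious security costs at most one qubit if the simulation error is at least the allowed abort probability, and $\Theta(\sqrt n)$ qubits otherwise.

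## I. Introduction

In oblivious transfer, Alice offers two messages and Bob obtains the one he selects. The selection stays hidden from Alice, and the other message stays hidden from Bob [2], [3]. This primitive suffices for secure two-party computation [4]. Noiseless communication cannot provide it unconditionally, even when quantum [5], but noisy channels can [6]. The binary erasure channel has oblivious transfer capacity $\min\{\epsilon,1-\epsilon\}$ [7].

Chou [1] studied the version in which the messages are $m$-qubit systems and the resource is $n$ uses of the qubit erasure channel. That work finds the largest $m$ for honest-but-curious parties. For malicious parties it proves that the largest $m$ is $n\min\{\epsilon,1-\epsilon\}+O(\sqrt n)$, so the capacity has its classical value.

Two questions remain. First, the converse of [1] assumes that, given the public messages, Alice's final state is the same for every erasure pattern. Simulation-based security does not require this, since Alice never sees the pattern. What is the capacity under simulation-based security itself? Second, under all the requirements of [1], what does malicious behavior cost beyond the first order?

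Our first result answers the first question for $\epsilon\ge0.161$, where the capacity is
$$\min\Big\{\frac{1+\epsilon}{3},\,1-\epsilon\Big\}.$$
At $\epsilon=1/5$ this is twice the rate of [1]. For smaller $\epsilon$ we prove upper and lower bounds whose ratio tends to one as $\epsilon\to0$. Our second result answers the second question for $\epsilon<1/2$, with a remainder $O(1)$.

The larger rate comes from using the erasure pattern as a key. The erasures hide $\epsilon n$ qubits of the unwanted state, which leaves about $2(m-\epsilon n)$ independent Pauli observables of that state within Bob's reach. Bob destroys them by measuring the same number of commuting observables, and he publishes the outcomes encrypted with a hash of his erasure pattern. Alice verifies this on a few blocks. The measurement must fit into Bob's $(1-\epsilon)n-m$ spare qubits, which gives $3m\le(1+\epsilon)n$.

The matching converse follows Alice's entropy, which grows by at most one per channel use. It must cover both reference systems, and also the part of the unwanted state that the environment is too small to hold. The converse for our second result uses a receiver who has too few erasures and declares additional ones as the qubits arrive, so that his declared pattern is distributed like an honest pattern with enough erasures.

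*Related work.* The closest work is [1]. We use its model, its teleportation step and its random Clifford encoding. Our Algorithm 2 is its malicious protocol with longer lists and a random abort, and the contribution there is the analysis. Testing a receiver through interactive hashing comes from [8]–[10]. Forcing a receiver to measure by commitments and a partial opening is due to Bennett, Brassard, Crépeau and Skubiszewska [11], and our analysis of that step follows the sampling viewpoint of Bouman and Fehr [12]. Winkler and Wullschleger [13] discovered that statistically secure quantum protocols can exploit the receiver's conditional entropy and thereby violate classical bounds. That idea underlies our use of the erasure pattern, and our upper bound $\epsilon+h(\epsilon)/2$ is an analogue of bounds in [13], [14]. Those works treat classical inputs, and noiseless quantum communication is free in them. Here every qubit must cross the erasure channel, which produces the rate $(1+\epsilon)/3$.

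Sections II and III fix notation and definitions, and Section IV states the results. Sections V and VI prove the capacity theorem. Section VII and the Appendix prove the fixed-error theorem. Section VIII lists what remains open.

## II. Notation

Logarithms are to base two, $h$ is the binary entropy, and $\Phi$ is the standard normal distribution function. We write $[n]=\{1,\dots,n\}$ and $\bar c=3-c$. Registers are finite-dimensional. The maximally mixed state is $\pi$, and $\Omega$ is the projector onto the maximally entangled state. Distance means $\frac12\|\cdot\|_1$. For teleportation, Uhlmann's theorem, gentle measurement and the standard entropy inequalities, see [15].

Paulis on $q$ qubits are identified, up to phase, with vectors of $\mathbb F_2^{2q}$. A Clifford unitary $\mathsf U$ defines a *$k$-qubit subsystem*, namely the first $k$ qubits after $\mathsf U^\dagger$ is applied. Its *logical Paulis* are the operators $\mathsf U(P\otimes I)\mathsf U^\dagger$. If $\mathsf U$ is uniformly random, each nonidentity logical Pauli is uniform among the nonidentity Paulis. The space $\mathcal K$ of logical Paulis that act trivially on $u$ given qubits therefore satisfies
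$$\mathbb E\big[|\mathcal K|-1\big]=(4^k-1)\frac{4^{q-u}-1}{4^q-1}\le4^{k-u}.\tag{1}$$

On her halves of Bell pairs, Alice always uses the complex conjugates, marked $*$, of the operators used on the other halves. Corresponding subsystems are then maximally entangled.

## III. Problem Statement

The channel delivers its input qubit with probability $1-\epsilon$ and an orthogonal flag otherwise, where $0<\epsilon<1$. Definitions 1 and 2 restate the model of [1].

**Definition 1.** In an $(n,m)$ protocol, Alice holds $m$-qubit inputs $A_1,A_2$, in a pure state $\Psi$ with an inaccessible reference $R$. Bob holds a uniform choice $C\in\{1,2\}$. They share no initial entanglement or correlation. Alice sends qubits $X_1,\dots,X_n$ through independent channel uses, interleaved with finitely many authenticated public classical messages in both directions.

Bob learns the erased set $S\subseteq[n]$, and the qubits $X_S$ go to an inaccessible environment. The transcript $M$ includes an abort flag $F$. Bob's output $B$ consists of $m$ qubits if $F=0$ and is an orthogonal symbol $\bot$ if $F=1$.

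In honest executions, local operations are isometries and nothing is deleted. Alice ends with a register $Q$ and Bob with $BE$, where $E$ contains $S$. Given $(C,M,S)$, the global state is pure. ◇

**Definition 2.** Conditions 1–4 concern honest executions, for every $\Psi$ and every choice $c$.

1. *Abort probability.* $\mathbb P[F=1]\le\delta$.
2. *Exact correctness.* Given $F=0$, the state of $BR$ is $\Psi^{A_cR}$.
3. *Choice privacy.* (a) The distribution of $M$ does not depend on $c$. (b) The state of $QR$ given $(M,S,C)=(\mu,s,c)$ depends on neither $s$ nor $c$.
4. *Non-chosen state privacy.* The state of $BEMR$ is obtained from $\Psi^{A_cR}$ by a channel on $A_c$ that does not depend on $\Psi$.
5. *Simulation-based security.* Let $Z$ and $V$ be the initial and final registers of a dishonest party. For each strategy there is a simulator such that, for all initial states, the real and ideal final states are at distance at most $\nu$.
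   - For a dishonest Bob, the state of $A_1A_2ZR$ is arbitrary. The simulator applies an instrument to $Z$ to select $C'\in\{1,2\}$, receives only $A_{C'}$, and outputs $VM$. The states are compared on $VMR$.
   - For a dishonest Alice, the initial state is $\frac12\sum_c|c\rangle\langle c|^C\otimes\rho_c^{ZR}$. The simulator is a channel from $Z$ to $A_1'A_2'VM$, and $B$ is $A'_C$ if $F=0$ and $\bot$ otherwise. The states are compared on $CBVMR$.

Let $M_{\rm QOT}(\epsilon,n,\delta)$ be the largest $m$ under Conditions 1–4, and $M^{\rm mal}_{\rm QOT}(\epsilon,n,\delta,\nu)$ the largest $m$ under Conditions 1–5. ◇

A simulator for Bob that aborts before the transfer can be taken to request $A_1$ and ignore it. As in [1], no computational efficiency is required.

**Definition 3.** A protocol is *$\nu$-secure* if it satisfies Condition 5 and, in every honest execution with choice $c$, the state of $BR$ is at distance at most $\nu$ from $\Psi^{A_cR}$. The capacity $C^{\rm sim}_{\rm QOT}(\epsilon)$ is the supremum of all $r$ such that, for every $\nu>0$ and all large $n$, there is a $\nu$-secure $(n,m)$ protocol with $m\ge nr$. ◇

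Conditions 1, 2 and 5 imply $\max\{\delta,\nu\}$-security. We recall from [1, Thm. 1, Cor. 1, Thm. 2] that, for $0<\delta,\nu<1$,
$$M_{\rm QOT}=\max\{m\le n/2:\ \mathbb P[m\le|S|\le n-m]\ge1-\delta\},\tag{2}$$
$$M_{\rm QOT}=n\epsilon+\sqrt{n\epsilon(1-\epsilon)}\,\Phi^{-1}(\delta)+O(1)\qquad\text{if }\epsilon<1/2,\tag{3}$$
$$M^{\rm mal}_{\rm QOT}\ge\Big\lfloor n\min\{\epsilon,1-\epsilon\}-16\sqrt{n\ln(256/\min\{\delta,\nu\})}\Big\rfloor.\tag{4}$$

## IV. Main Results

### A. Capacity under Simulation-Based Security

**Theorem 1.** For $0<\epsilon<1/2$,
$$\min\Big\{\frac{1+\epsilon}3,\ \epsilon+\frac{h(2\epsilon)}4\Big\}\ \le\ C^{\rm sim}_{\rm QOT}(\epsilon)\ \le\ \min\Big\{\frac{1+\epsilon}3,\ \epsilon+\frac{h(\epsilon)}2\Big\}.$$
For $1/2\le\epsilon<1$, $C^{\rm sim}_{\rm QOT}(\epsilon)=1-\epsilon$.

*Proof.* Achievability is proved in Section V for $\epsilon<1/2$ and follows from (4) otherwise. The converse is proved in Section VI. ∎

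**Corollary 1.** Let $\epsilon_0\approx0.1605$ be the root of $3h(2\epsilon)=4(1-2\epsilon)$ in $(0,1/2)$. Then
$$C^{\rm sim}_{\rm QOT}(\epsilon)=\min\Big\{\frac{1+\epsilon}3,\,1-\epsilon\Big\}\qquad\text{for }\epsilon_0\le\epsilon<1.$$
Moreover, $C^{\rm sim}_{\rm QOT}(\epsilon)>\epsilon$ for all $0<\epsilon<1/2$, and $C^{\rm sim}_{\rm QOT}(\epsilon)=\frac\epsilon2\log\frac1\epsilon+O(\epsilon)$ as $\epsilon\to0$.

*Proof.* Put $x=1-2\epsilon$. The lower bound equals $(1+\epsilon)/3$ exactly when $h(x)/x\ge4/3$, and $h(x)/x$ is strictly decreasing. Both terms of the lower bound exceed $\epsilon$. The last claim follows from $h(x)=x\log\frac1x+O(x)$. ∎

Theorem 1 is consistent with [1], because our protocol violates Condition 3(b). Given the transcript and $S$, Alice's qubits lie in a subspace that depends on $S$.

### B. Fixed Errors under Conditions 1–5

**Theorem 2.** Fix $0<\epsilon<1/2$ and $0<\delta,\nu<1$.

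1. If $\nu\ge\delta$, then for all large $n$,
$$M_{\rm QOT}(\epsilon,n,\delta)-1\le M^{\rm mal}_{\rm QOT}(\epsilon,n,\delta,\nu)\le M_{\rm QOT}(\epsilon,n,\delta).$$
2. If $\nu<\delta$, then, with $p=\nu/(1-\delta+\nu)$ and as $n\to\infty$,
$$M^{\rm mal}_{\rm QOT}(\epsilon,n,\delta,\nu)=n\epsilon+\sqrt{n\epsilon(1-\epsilon)}\,\Phi^{-1}(p)+\frac{1-p}{4}\log n+O(1).$$

*Proof.* See Section VII and the Appendix. ∎

When $\nu<\delta$ we have $p<\delta$. Comparison with (3) then shows that the two settings of [1] differ at order $\sqrt n$.

## V. Achievability Proof of Theorem 1

### A. Preliminaries

#### 1) Interactive hashing

Bob holds $W\in\{0,1\}^l$. Alice sends, one at a time, the rows of a uniformly random binary $(l-1)\times l$ matrix of full rank. Bob answers each row with its inner product with $W$, and aborts if the rows are dependent. Two strings are consistent with the answers. We let Bob finish by announcing the ordering $(W^1,W^2)$ of these strings for which $W^{\bar C}=W$.

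**Lemma 1.**

1. Suppose Bob is honest and $W$ is uniform and independent of $C$, of earlier messages and of the quantum registers. Then his messages have the same conditional distribution, given Alice's, for $C=1$ and $C=2$.
2. Suppose Alice is honest and $\varphi\ge0$ is a function fixed beforehand. Then every strategy of Bob satisfies
$$\mathbb E\min\{\varphi(W^1),\varphi(W^2)\}\le16\cdot2^{-l}\textstyle\sum_x\varphi(x),$$
where unfinished runs contribute zero.

*Proof.* The answers do not use $C$. For fixed rows and either value of $C$, each sequence of answers together with an ordering arises from exactly one $W$. This proves the first part.

For indicator functions, the second part is the interactive hashing theorem of [16]; see also [17, Lemma II.5]. It covers a quantum Bob because the messages are classical and Alice's matrix is fresh. Integrating over the level sets of $\varphi$ gives the general case. ∎

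#### 2) Teleportation through a hidden register

**Lemma 2.** Let $\xi^{JAE}\ge0$, where $J$ and $A$ have $m$ qubits. Let $\mathcal K$ be a space of Paulis on $J$ such that $\operatorname{Tr}_J[P\xi]=0$ for all Paulis $P\notin\mathcal K$. After a Bell measurement of $AJ$ with outcome $T$, the state of $TE$ is at most $|\mathcal K|\,\pi^T\otimes\xi^E$. Equality holds if $|\mathcal K|=1$.

*Proof.* The Pauli expansion of $\xi$ on $J$ involves only $\mathcal K$. Hence $\xi$ is invariant under conjugation by the $4^m/|\mathcal K|$ Paulis that commute with $\mathcal K$. Averaging over all Paulis gives $\pi^J\otimes\xi^{AE}\ge\xi/|\mathcal K|$, with equality if $|\mathcal K|=1$. The Bell measurement maps the left side to $\pi^T\otimes\xi^E$. ∎

#### 3) Two known facts

*Leftover hashing* [18]. Suppose a classical variable can be guessed from a quantum register with probability at most $p_{\rm g}$. Then a two-universal hash of it to $d$ bits is at distance at most $\frac12\sqrt{2^dp_{\rm g}}$ from a uniform string independent of the register and of the hash function.

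*Continuity of Stinespring dilations* [19]. If $\|\mathcal N-\mathcal N'\|_\diamond\le\eta$, then Stinespring isometries of $\mathcal N$ and $\mathcal N'$, with a large enough common environment, are within $\sqrt\eta$ in operator norm after a suitable unitary on the environment.

#### 4) The inner code

Fix $\epsilon<1/2$ and $r$ with $\epsilon<r<\min\{(1+\epsilon)/3,\ \epsilon+h(2\epsilon)/4\}$. For $\gamma>0$ and an even block length $b$, put
$$k=\lfloor rb\rfloor,\qquad d=\lceil(2r-2\epsilon+3\gamma)b\rceil.$$
Call an integer $u$ *typical* if $|u-\epsilon b|\le\gamma b$. The two upper bounds on $r$ allow us to fix $\gamma$ so small that, for all large $b$ and all typical $u$, we have $0<u<b/2$ and
$$2(k-u)+\gamma b\ \le\ d\ \le\ \min\Big\{b-u-k,\ \log\tbinom{b/2}{u}-\gamma b\Big\}.\tag{5}$$

A block consists of two ordered halves. We place the same $k$-qubit subsystem on both halves and call the copies $Y_1,Y_2$. For a subset $s$ of half $i$, let $\mathcal K(s)$ be the space of logical Paulis of $Y_i$ that act trivially on $s$. Call $s$ *admissible* if $\dim\mathcal K(s)\le d$.

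**Lemma 3.** The subsystem can be chosen so that the following hold for every typical $u$.

1. At most a fraction $b2^{-\gamma b}$ of the $u$-subsets of a half are inadmissible.
2. For every $c$ and every $u$-subset $s$ of half $\bar c$, there is a family $G(c,s)$ of $d$ independent commuting Paulis on the block that act trivially on $s$ and on $Y_c$. If $s$ is admissible, every nonzero element of $\mathcal K(s)$ anticommutes with one of them.

*Proof.* For a random subsystem, (1), (5) and Markov's inequality show that a given $s$ is inadmissible with probability at most $4^{k-u}2^{-d}\le2^{-\gamma b}$. The sum over typical $u$ of the inadmissible fractions thus has mean at most $b2^{-\gamma b}$. This proves the first part.

The qubits outside $s$, with $Y_c$ removed, form a subsystem of $q=b-u-k\ge d$ qubits whose Pauli space contains $\mathcal K(s)$. A uniformly random maximal commuting subspace $\mathcal M$ of this space contains a given nonzero vector with probability $(2^q-1)/(4^q-1)<2^{-q}$. If $s$ is admissible, some $\mathcal M$ therefore meets $\mathcal K(s)$ only in $0$.

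By maximality, no nonzero element of $\mathcal K(s)$ commutes with all of $\mathcal M$. Hence commutation with elements of $\mathcal M$ induces every linear form on $\mathcal K(s)$. Choose elements that induce a basis of these forms, and extend them to $d$ independent elements of $\mathcal M$. If $s$ is inadmissible, take $d$ independent elements of any $\mathcal M$. ∎

Let $\Pi(c,s,z)$ be the joint eigenprojector of $G(c,s)$ with outcome $z\in\{0,1\}^d$. Fix an orthonormal basis $\mathcal B(c,s)$ of the qubits outside $s$ that consists of joint eigenvectors.

#### 5) The outer code

Let $g$ be a power of two with $n/(4\log^2n)<g^2\le n/\log^2n$, and put
$$N=g^2,\qquad b=2\Big\lfloor\frac n{2N}\Big\rfloor,\qquad w=\lceil N^{3/4}\rceil,$$
$$N'=N-2g,\qquad D=(b+5)w,\qquad m=k(N'-D)-N'.$$
Then $b=\Theta(\log^2n)$, $D=o(N)$ and $m/n\to r$.

Fix an $m$-qubit subsystem of $N'$ groups of $k$ qubits such that every nonidentity logical Pauli is nontrivial on more than $D$ groups. One exists, since a random subsystem fails with probability at most $4^m2^{N'}4^{k(D-N')}=2^{-N'}$.

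### B. Coding Scheme

We use $Nb\le n$ channel uses and ignore the rest. They are divided into $N$ blocks indexed by the points of the plane $\mathbb F_g^2$. Strings of $2\log g$ bits are identified with the $g^2$ nonvertical lines. A malformed message or a failed check causes an abort.

**Algorithm 1.**

1. *Entanglement generation.* Alice prepares Bell pairs $U_iX_i$ and sends the $X_i$. Let $S_j$ be the erased set in block $j$. Bob announces each $u_j=|S_j|$. The parties check that all $u_j$ are typical and that $\sum_ju_j\le\epsilon Nb+w$.

2. *Arrangement.* Bob draws a uniform line $W$. He sets $c_j=\bar C$ for $j\in W$ and $c_j=C$ otherwise. For each block he announces an arrangement into two ordered halves, uniform subject to $S_j$ lying in half $\bar c_j$. From now on, positions are numbered according to this arrangement.

3. *Encrypted measurement.* In each block Bob measures $G(c_j,S_j)$, with outcome $z_j$. He draws a uniform linear map $f_j:\mathbb F_2^b\to\mathbb F_2^d$ and announces $f_j$ and $y_j=z_j\oplus f_j(S_j)$. Here a set stands for its indicator vector.

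4. *Interactive hashing.* The parties run interactive hashing on $W$ and obtain ordered lines $(W^1,W^2)$.

5. *Testing.* For each $c$ and each $j\in W^c\setminus W^{\bar c}$, Bob measures his qubits of block $j$ in $\mathcal B(c,S_j)$. He announces $s=S_j$ and the basis vector $\phi$ obtained. After all these announcements, Alice checks for each tested block that
   - $s$ is an admissible $u_j$-subset of half $\bar c$;
   - $\phi$ lies in the range of $\Pi(c,s,y_j\oplus f_j(s))$;
   - her qubits outside $s$ pass the projection onto $\phi^*$.

6. *Teleportation.* The first $N'$ blocks outside both lines are the *payload blocks*. Let $J_i'$ be the outer subsystem of their registers $Y_i$, and let $J_i$ be Alice's corresponding subsystem. For $i=1,2$, Alice performs a Bell measurement of $A_iJ_i$ and announces its outcome $T_i$.

7. *Decoding.* Bob applies the Pauli correction given by $T_C$ to $J'_C$ and outputs the result.

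### C. Coding Scheme Analysis

#### 1) Abort probability and correctness

Given $u_j$ and $c_j$, all compatible pairs of an arrangement and an erased set are equally likely. Hence the arrangement is uniform and, given the arrangement, $S_j$ is a uniform $u_j$-subset of half $\bar c_j$.

Since $W^{\bar C}=W$, a block in $W^c\setminus W^{\bar c}$ has $c_j=c$. It passes its test whenever $S_j$ is admissible. By Hoeffding's inequality and Lemma 3, the abort probability is at most
$$2Ne^{-2\gamma^2b}+e^{-2w^2/(Nb)}+Nb2^{-\gamma b}=o(1).$$
Payload blocks have $c_j=C$, and Bob's measurement does not act on their registers $Y_C$. Thus $J_CJ'_C$ remains maximally entangled, and teleportation delivers $A_C$ exactly.

#### 2) Simulation against a dishonest Alice

The counts and arrangements are independent of $(C,W)$ and of the transmitted state, so we condition on them. For a block with $c_j=c$ and $u_j=u$, let $\mathcal R_c$ be the channel that takes the $b$ transmitted qubits, erases a uniform $u$-subset $s$ of half $\bar c$, and performs Line 3. Its outputs are $(f,y)$, $Y_c$ and Bob's other registers for the block. Let $\mathcal I$ be the channel that keeps all $b$ qubits and appends an independent uniform pair $(f,y)$.

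**Lemma 4.** There is a channel $\mathcal D_c$, controlled by $(f,y)$ and acting trivially on $Y_c$, such that $\frac12\|\mathcal R_c-\mathcal D_c\circ\mathcal I\|_\diamond\le2^{-\gamma b/4}$.

*Proof.* Take any input state with a reference $R'$. For each $s$, neither the erasure nor the measurement changes the marginal on $Y_cR'$. The pair $(s,z)$ can therefore be guessed from $Y_cR'$ with probability at most $1/\binom{b/2}u$. The family $(s,z)\mapsto z\oplus f(s)$ is two-universal. By leftover hashing and (5), the marginals of $\mathcal R_c$ and $\mathcal I$ on $(f,y,Y_c)$ differ by at most $2^{-\gamma b/2}$ in diamond norm.

Apply continuity of Stinespring dilations to these two marginals. For $\mathcal I$, the environment consists of the qubits other than $Y_c$ and a coherent copy of $(f,y)$. For $\mathcal R_c$, it contains Bob's other registers. Let $\mathcal D_c$ apply the resulting unitary and keep those registers. This gives the stated bound. Finally, dephasing the public pair $(f,y)$ leaves $\mathcal R_c$ unchanged and makes the copy classical. ∎

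Replace $\mathcal R_{c_j}$ by $\mathcal D_{c_j}\circ\mathcal I$ in every block. This changes the final state by at most $N2^{-\gamma b/4}=o(1)$. In tested blocks, postpone $\mathcal D_{c_j}$ to Line 5, where $c_j$ is determined by the transcript. In all other blocks, omit it, since at most $Y_{c_j}$ is used there.

In this modified execution, $(C,W)$ is used before decoding only in Line 4. By Lemma 1, the channel from $Z$ to $VMJ_1'J_2'$ is the same for both choices, with $J_1'J_2'$ set to a fixed state on abort. The simulator runs this channel with choice 1 and applies both Pauli corrections to obtain $A_1'A_2'$. The ideal experiment then equals the modified execution, so its error is $o(1)$.

#### 3) Simulation against a dishonest Bob

Consider the true erasures and Bob's messages in Lines 1–3. Call block $j$ *inflated* if $u_j>|S_j|$. Say that it has *type $c$* if $u_j=|S_j|$ and $S_j$ is an admissible subset of half $\bar c$. A block has at most one type. Let $C'$ be the more frequent type, with ties resolved as 1.

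Define projectors on Alice's qubits of block $j$ by
$$\Pi_{j,c}=\begin{cases}I,&j\text{ is inflated},\\ \Pi(c,S_j,y_j\oplus f_j(S_j))^*,&j\text{ has type }c,\\ 0,&\text{otherwise}.\end{cases}$$
They commute with each other and act trivially on $U_S$.

We also define a projector $\Theta$ that depends on the classical record. If more than $(b+3)w$ blocks do not have type $C'$, set $\Theta=0$. Otherwise, $\Theta$ projects onto the event that $\Pi_{j,C'}=0$ for at most $w$ payload blocks of type $C'$.

**Lemma 5.** Let $\xi$ be the subnormalized state at the start of Line 6, including the classical record and with the environment traced out. For large $n$, every strategy and initial state satisfy
$$\operatorname{Tr}[(I-\Theta)\xi]\le\eta\triangleq e^{-2w^2/(Nb)}+\frac{128g}{w}+2^{1-w/(2g)}=o(1).$$

*Proof.* Fix Bob's announcements in Line 5. The test of a block $j\in W^c\setminus W^{\bar c}$ accepts with the operator $|\phi^*\rangle\langle\phi^*|\otimes I_s$, or with $0$ if a classical check fails. Before the tests, $U_S$ is maximally mixed and independent of everything outside the environment. We may therefore replace this operator by its normalized partial trace $O_j$ over $U_{S_j}$. We claim that
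$$O_j\le\tfrac12(I+\Pi_{j,c}).\tag{6}$$

This is clear if the block is inflated or a classical check fails, so assume otherwise. If $s=S_j$, the block has type $c$ and $O_j\le\Pi_{j,c}$. If $s\ne S_j$, then $|s|=u_j\le|S_j|$ shows that $\phi^*$ involves an erased position. The normalized partial trace of a pure state over at least one qubit is at most $I/2$. This proves (6).

The quantity to be bounded is thus at most the expectation of $(I-\Theta)\prod_j\frac12(I+\Pi_{j,c})$, with the product taken over tested blocks. This operator is a function of the record and of the projectors $\Pi_{j,c}$. The projectors are fixed before Line 4 and commute with Bob's actions, so we may evaluate the expectation by measuring them before Line 4. Let $\mathcal F_c$ be the set of blocks with outcome $\Pi_{j,c}=0$.

The event $|S|<\epsilon Nb-w$ contributes at most $e^{-2w^2/(Nb)}$. Outside this event there are two cases.

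*Case 1: $|\mathcal F_c|\le w$ for some $c$.* Every block with $u_j<|S_j|$ lies in $\mathcal F_c$. The number of inflated blocks is therefore at most
$$\textstyle\sum_j(u_j-|S_j|)+bw\le(b+2)w.$$
A block that does not have type $c$ is inflated or lies in $\mathcal F_c$, so there are at most $(b+3)w<N/2$ such blocks. Hence $c=C'$ and the event $\Theta$ holds. This case contributes zero.

*Case 2: $|\mathcal F_1|,|\mathcal F_2|>w$.* Call a line *sparse* if it meets one of these sets in fewer than $w/(2g)$ points. The $g$ points of a uniform nonvertical line are pairwise independent, each uniform in its column. The number in $\mathcal F_c$ thus has mean $|\mathcal F_c|/g$ and variance at most its mean. By Chebyshev's inequality, at most a fraction $8g/w$ of the lines are sparse.

By Lemma 1, both outputs are sparse with probability at most $128g/w$. If $W^c$ is not sparse, then at least $w/(2g)-1$ blocks of $W^c\setminus W^{\bar c}$ lie in $\mathcal F_c$, because distinct lines share at most one point. Each of them contributes a factor $1/2$. Adding the contributions proves the lemma. ∎

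**Lemma 6.** Fix the classical record, and let $\operatorname{Tr}'$ be the trace over all of Alice's Bell halves except the subsystem $J_{C'}$. Every nonidentity logical Pauli $P$ of $J_{\bar C'}$ satisfies $\operatorname{Tr}'[P\,\Theta\xi\Theta]=0$.

*Proof.* Assume $\Theta\ne0$. By Lemma 3, $\Theta$ acts trivially on $J_{C'}$, so the expression equals $\operatorname{Tr}'[\Theta P\Theta\,\xi]$.

If $P$ is nontrivial on a qubit of $U_S$, the expression vanishes. Indeed, that qubit is untested, maximally mixed and independent of the rest, and $\Theta$ does not act on it.

Otherwise, write $P=\bigotimes_jP_j$. By the choice of the outer code, $P_j$ is a nonzero element of $\mathcal K(S_j)$ in more than $D-(b+3)w=2w$ payload blocks of type $C'$. In each of them, Lemma 3 gives $\Pi_{j,C'}P_j\Pi_{j,C'}=0$. Expand both copies of $\Theta$ into outcome patterns with at most $w$ zeros. For any two such patterns, one of these blocks has outcome 1 in both. Hence $\Theta P\Theta=0$. ∎

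The simulator plays Alice and the channel in Lines 1–5, which do not involve the inputs. If the tests pass, it requests $A_{C'}$, teleports it through $J_{C'}$, and announces a uniform $T_{\bar C'}$. By Lemmas 6 and 2, the real and simulated continuations agree on $\Theta\xi\Theta$. Lemma 5 and gentle measurement give $\frac12\|\xi-\Theta\xi\Theta\|_1\le\sqrt\eta$. The simulation error is therefore at most $2\sqrt\eta=o(1)$.

All three errors vanish and $m/n\to r$, which proves the lower bound.

## VI. Converse Proof of Theorem 1

Fix a $\nu$-secure protocol with $m\ge1$ and $\nu\le1/4$, and take the input $\Omega^{A_1R_1}\otimes\Omega^{A_2R_2}$. Entropies refer to the honest execution with $C=1$ unless a subscript gives another choice.

Put $\kappa=8\nu m+2$. By the continuity bound of [20], the conditional entropy of an $m$-qubit register differs by at most $\kappa$ between states at distance at most $4\nu$.

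### A. Entropy Available to the Parties

**Lemma 7.** $H(R_1R_2Q|M)\le n$ and $H(BE|MS)\le(1-\epsilon)n$.

*Proof.* Follow both quantities through the protocol, counting $R_1R_2$ with Alice and conditioning on the classical variables produced so far. Both start at zero, and local isometries change neither.

When a party receives a message, its previous state is the average of its new conditional states. By concavity, its conditional entropy does not increase. When a party sends a message, purify its conditional state. There is one Kraus operator per message, so its entropy afterwards equals that of the purifying system, to which the same concavity argument applies.

A channel use removes one qubit from Alice, which raises her entropy by at most one. It gives Bob one qubit with probability $1-\epsilon$, independently of the state, which raises his conditional entropy by at most $1-\epsilon$. ∎

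### B. Entropy Required by Security

Correctness gives
$$H(R_c|B)_c\le-m+\kappa.\tag{7}$$
By weak monotonicity, $H(R_c|R_{\bar c}QM)_c\ge m-\kappa$.

Following the protocol and retaining $Q$ is a strategy for a dishonest Alice. In its ideal experiment, $QMR_1R_2$ is independent of $C$. The real states of these registers for the two choices are therefore at distance at most $2\nu$. Hence, for $C=1$,
$$H(R_1|QM)\ge m-\kappa,\qquad H(R_2|R_1QM)\ge m-2\kappa.\tag{8}$$

Likewise, following the protocol with choice 1 and retaining $BE$ is a strategy for a dishonest Bob. Its ideal state passes the test $\Omega^{R_1B}$ with probability at least $1-2\nu$. Given $C'=2$, it passes with probability at most $4^{-m}\le1/4$, so $\mathbb P[C'=2]\le8\nu/3$. Given $C'=1$, the register $R_2$ is maximally mixed and independent of $R_1BEM$.

The real state is thus within $4\nu$ of a state with this last property, and $H(R_2|R_1BEM)\ge m-\kappa$. Since the global state is pure given $(M,S)$, this means
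$$H(R_2|QX_SMS)\le-m+\kappa.\tag{9}$$

### C. Combining the Bounds

First,
$$\begin{aligned}n&\overset{(a)}\ge H(Q|M)+H(R_1|QM)+H(R_2|R_1QM)\\&\overset{(b)}\ge H(QX_S|MS)-\epsilon n+2m-3\kappa\\&\overset{(c)}\ge3m-\epsilon n-4\kappa,\end{aligned}$$
where

- (a) is Lemma 7 and the chain rule;
- (b) uses (8), $H(Q|M)\ge H(Q|MS)$, subadditivity and $H(X_S|MS)\le\mathbb E|S|=\epsilon n$;
- (c) uses (9) and $H(R_2QX_S|MS)\ge0$.

Second, (8) and (9) give
$$2m-3\kappa\le I(R_2;SX_S|QM)\le H(S)+2\,\mathbb E|S|=n\big(h(\epsilon)+2\epsilon\big),$$
because $S$ is classical and $X_S$ has $|S|$ qubits.

Third, (7) and Lemma 7 give
$$m-\kappa\le-H(R_1|BEM)\le H(BE|MS)\le(1-\epsilon)n.$$

Letting $n\to\infty$ and then $\nu\to0$ yields, for every $\epsilon$,
$$C^{\rm sim}_{\rm QOT}(\epsilon)\le\min\Big\{\frac{1+\epsilon}3,\ \epsilon+\frac{h(\epsilon)}2,\ 1-\epsilon\Big\}.$$

## VII. Proof of Theorem 2

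Write $\Gamma(i)=\mathbb P[|S|<i]$ and $p_{\max}=\max_i\mathbb P[|S|=i]=O(n^{-1/2})$. Put $u_{\max}=\lfloor(1+2\epsilon)n/4\rfloor$. We prove the following two bounds here and evaluate them in the Appendix.

**Lemma 8 (achievability).** For $\epsilon<1/2$ there is a constant $c_\epsilon$ such that the following holds for large $n$. If integers $m\ge1$, $\ell\ge0$ and a number $\beta\in(0,1]$ satisfy
$$\beta\,\mathbb P[m\le|S|\le u_{\max}]\ge1-\delta,\qquad\frac{c_\epsilon4^\ell}{\sqrt n}\le\Gamma(m-\ell)\le\frac\nu\beta-\frac{c_\epsilon}{\sqrt n},\tag{10}$$
then some $(n,m)$ protocol satisfies Conditions 1–5.

**Lemma 9 (converse).** If an $(n,m)$ protocol satisfies Conditions 1–5 with $\delta<1$, then for all integers $0\le\ell<m$,
$$(1-\delta)\frac{\Gamma(m-\ell)}{1-\Gamma(m)}\le\nu+4^{-\ell}+\frac{p_{\max}}3.\tag{11}$$

### A. Coding Scheme

Let $t=\lfloor n/2\rfloor$ and $\alpha=(1-2\epsilon)/4$. For large $n$, every $u\le u_{\max}$ satisfies $(t-u)/t\ge\alpha$. For each such $u\ge1$, put $l=\lfloor\log\binom tu\rfloor$ and fix an injection $x\mapsto\mathcal T_x$ from $\{0,1\}^l$ to the $(t-u)$-subsets of $[t]$.

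**Algorithm 2** (adapted from [1, Algorithm 2]).

1. *Entanglement generation.* Alice sends halves of $n$ Bell pairs. With probability $1-\beta$ she announces an abort. Otherwise Bob announces $u=|S|$, and the parties check that $m\le u\le u_{\max}$.

2. *List selection.* Bob draws a uniform $W\in\{0,1\}^l$. He announces disjoint ordered lists $L_1,L_2$ of $t$ distinct positions each. They are uniform subject to $S$ being the set of entries of $L_{\bar C}$ outside the places $\mathcal T_W$.

3. *Interactive hashing.* The parties obtain $(W^1,W^2)$. Let $L_i^\star$ be $L_i$ with the places $\mathcal T_{W^i}$ removed.

4. *Testing.* Bob measures every position outside $L_1^\star\cup L_2^\star$ in the computational basis and announces the outcomes. Alice measures her halves at these positions and checks that the outcomes agree.

5. *Teleportation.* For $i=1,2$, Alice announces a uniformly random $m$-qubit subsystem $J_i$ on $L_i^\star$ and teleports $A_i$ through it.

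6. *Decoding.* Bob corrects and outputs his subsystem on $L_C^\star$.

### B. Coding Scheme Analysis

#### 1) Abort probability, correctness and non-chosen state privacy

In an honest execution $L^\star_{\bar C}=S$, so the tests pass and the teleportation of $A_C$ is exact. The success probability is $\beta\,\mathbb P[m\le|S|\le u_{\max}]$. This gives Conditions 1 and 2.

The register $J_{\bar C}$ is maximally entangled with the environment. By Lemma 2, replacing $A_{\bar C}$ by a fixed state does not change the state of $BEMR$. Running the protocol with this replacement is the channel required by Condition 4.

#### 2) Choice privacy and simulation against a dishonest Alice

Given $(u,W,C)$, each pair of lists is compatible with exactly one $S$, and each $S$ with the same number of pairs. The lists are therefore uniform and independent of $(W,C)$, given $u$.

Retain the erased qubits instead of discarding them, and omit decoding. The positions that Bob measures are determined by the transcript. By Lemma 1, the resulting channel from $Z$ to $VM$ and the transmitted qubits does not depend on $C$. Running it and decoding both subsystems simulates any dishonest Alice exactly.

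This also gives Condition 3(a), and it shows that the state of $QR$ given $M$ does not depend on $C$. On success, $(M,C)$ determines $S$, so Condition 3(b) follows. On an honest abort, Bob has not acted on any received qubit, so Condition 3(b) holds there too.

#### 3) Simulation against a dishonest Bob

Alice's random abort is simulated perfectly. It suffices to analyze $\beta=1$ and multiply the error by $\beta$.

Let $C'$ index a list with the smaller number $u_{\min}$ of true erasures. Let $K$ be the number of logical Paulis of $J_{\bar C'}$ that act trivially on all erased positions, and set $K=1$ if Line 5 is not reached. Put $a=(1-\alpha/2)^{1/4}$. We first show that, for every strategy, initial state, set $s$ and integer $x\ge0$,
$$\mathbb P[K>4^x\mid S=s]\le67\,a^{|s|-m+x}.\tag{12}$$

Let $u_{\rm test}$ count the tested erased positions. Alice's outcomes there are uniform and independent of Bob's announcements, so the tests pass with conditional probability at most $2^{-u_{\rm test}}$. Given the lists, let $\chi_i(y)$ count the erased entries of $L_i$ in the places $\mathcal T_y$, and put $\varphi(y)=2^{-\chi_1(y)}+2^{-\chi_2(y)}$. Then
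$$\mathbb P[\text{pass}\mid S,L_1,L_2]\le\mathbb E\min\{\varphi(W^1),\varphi(W^2)\}\le64(1-\alpha/2)^{u_{\min}}.$$
The last step uses Lemma 1, the fact that the injection covers at least half of the $(t-u)$-subsets, and Hoeffding's comparison theorem [21, Thm. 4]. That theorem bounds the mean of a convex function of a hypergeometric variable by its mean under the corresponding binomial distribution.

Let $\Delta=|S\setminus L^\star_{\bar C'}|$, so that $\Delta\le u_{\min}+u_{\rm test}$. Put $v=|s|-m+x$. We may assume $v\ge0$, since (12) is trivial otherwise. Then
$$\mathbb P[\text{pass},\ \Delta\ge v/2\mid S=s]\le64a^v+2^{-v/4}.$$
If $\Delta<v/2$, then (1) and Markov's inequality give $K>4^x$ with probability at most $2\cdot4^{\Delta-v}\le2\cdot2^{-v}$. Here we used that $K>4^x$ implies $K-1>4^x/2$. Adding these bounds proves (12).

We now construct the simulator. Let $\omega$ be the record consisting of $S$ and the messages before the Bell measurements, or before an abort. Let $\mathcal R_\omega(\rho)$ be the corresponding subnormalized real final state. Let $\mathcal I_\omega(\rho)$ be the state obtained when the simulator produces $\omega$ by playing Alice and the channel, teleports $A_{C'}$, and announces a uniform outcome for the other input. On aborted records these two states coincide. A logical Pauli that touches an erased position has vanishing partial trace, as in Lemma 6. Lemma 2 therefore gives
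$$\mathcal R_\omega(\rho)\le K_\omega\,\mathcal I_\omega(\rho).\tag{13}$$

Let $\mathcal G$ be the set of records with $|S|\ge m-\ell$ and $K\le4^\ell$. Summing (12) over $s$ gives, for $0\le x\le\ell$,
$$\mathbb P[K>4^x,\ |S|\ge m-\ell]\le p_{\max}\Big(\ell-x+\frac{67}{1-a}\Big).$$
For a suitable $c_\epsilon$ and every initial state, it follows that
$$\mathbb P[\mathcal G^c]\le\Gamma(m-\ell)+\frac{c_\epsilon}{\sqrt n},\tag{14}$$
and that
$$\begin{aligned}\mathbb E[K\mathbf 1_{\mathcal G}]&\le1-\Gamma(m-\ell)+\sum_{x=0}^{\ell-1}4^{x+1}\,\mathbb P[K>4^x,\ |S|\ge m-\ell]\\&\le1-\Gamma(m-\ell)+\frac{c_\epsilon4^\ell}{\sqrt n}\le1,\end{aligned}\tag{15}$$
where the last step uses (10).

Each record is produced by a completely positive map on $Z$ alone. For $\omega\in\mathcal G$, multiply this map by $K_\omega$. Since (15) holds for every initial state, the rescaled maps sum to a trace-nonincreasing map. They can thus be completed to an instrument by one extra outcome.

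The simulator applies this instrument. It continues as in $\mathcal I_\omega$ on outcome $\omega$, and outputs a fixed state on the extra outcome. By (13), both the real and the ideal state dominate $\sum_{\omega\in\mathcal G}\mathcal R_\omega(\rho)$, so their distance is at most $\mathbb P[\mathcal G^c]$. Together with (14) and (10), this proves Condition 5 and Lemma 8. ∎

### C. Converse

Take the input $\Omega^{A_1R_1}\otimes\Omega^{A_2R_2}$ and the honest execution with $C=1$.

#### 1) A test for information about the non-chosen state

Fix a successful transcript $\mu$ and an erased set $s'$ of positive joint probability. Condition 2 forces the conditional state of $R_1B$ to be $\Omega$, since a pure state has no nontrivial convex decomposition.

We compare the two choices as in [1, Lemma 6]. By Condition 3(a), $\mu$ also occurs for $C=2$. There $R_2$ is maximally entangled with Bob's output, and hence independent of $Q$. By Condition 3(b), it is also maximally mixed and independent of $Q$ in our branch.

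Let $\psi$ be the pure state of $R_2QEX_{s'}$ in this branch. By Uhlmann's theorem, an isometry $\mathsf U$ on $EX_{s'}$ extracts a register maximally entangled with $R_2$. The operator $\Pi=\mathsf U^\dagger(\Omega\otimes I)\mathsf U$ satisfies
$$0\le\Pi\le I,\qquad\Pi|\psi\rangle=|\psi\rangle,\qquad\operatorname{Tr}_{R_2}\Pi=2^{-m}I.$$

For $s\subseteq s'$, put $\Sigma=2^{|s|}\operatorname{Tr}_{X_s}\Pi$. Summing over Paulis on $X_s$ gives $\Sigma\otimes I=\sum_PP\Pi P\ge\Pi$. In any state where $R_2$ is maximally mixed and independent of the rest, $\Sigma$ has expectation $4^{|s|-m}$.

For $s=s'$, Condition 4 says that the marginal of $\psi$ on $R_2E$ is such a state, so $1\le4^{|s'|-m}$. This recovers the fact, proved in [1], that success requires at least $m$ erasures.

For general $s$, put
$$\theta=4^{|s|-m+\ell},\qquad\Lambda=\Sigma(\Sigma+\theta)^{-1}.$$
This test acts on $R_2EX_{s'\setminus s}$. Since $x\mapsto x/(x+\theta)$ is operator monotone, it accepts $\psi$ with probability at least $1/(1+\theta)\ge1-\theta$. Since $\Lambda\le\Sigma/\theta$, it accepts with probability at most $4^{-\ell}$ whenever $R_2$ is maximally mixed and independent of the rest.

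#### 2) Declaring erasures online

Let $P_0$ be the distribution of $S$ given $|S|<m-\ell$, and $P_1$ its distribution given $|S|\ge m$. A dishonest Bob runs the honest program with choice 1 on a declared pattern $S'\supseteq S$, and stores the qubits at $S'\setminus S$. He gives up as soon as the true number of erasures reaches $m-\ell$.

Before use $i$, let $a_i$ be the conditional erasure probability under $P_0$ given the true past. Let $b_i$ be the conditional erasure probability under $P_1$ given the declared past. The first conditioning event is decreasing and the second is increasing, so Bayes' rule gives $a_i\le\epsilon\le b_i$.

Bob declares every true erasure. He declares a received qubit erased with probability $(b_i-a_i)/(1-a_i)$. Under $P_0$, position $i$ is then declared erased with probability $b_i$, given both pasts. Hence $S'$ has distribution $P_1$ given $|S|<m-\ell$.

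The patterns are generated independently of the quantum registers and messages. Given both patterns, the execution is therefore the honest one with erased set $S'$, except that Bob also holds $X_{S'\setminus S}$. Since honest success requires at least $m$ erasures,
$$\mathbb P[|S|<m-\ell,\ F=0]\ge\Gamma(m-\ell)\,\frac{1-\delta}{1-\Gamma(m)}.\tag{16}$$

#### 3) Distinguishing the real and ideal experiments

The distinguisher reads $M$ and the recorded sets $S,S'$. It rejects unless $|S|<m-\ell$, $S\subseteq S'$, and $(M,S')$ is a possible successful honest record. It then applies the test $\Omega^{R_1B}\otimes\Lambda$.

In the real experiment, it accepts with probability at least the right side of (16) minus
$$\mathbb E\big[\theta\,\mathbf 1\{|S|<m-\ell\}\big]\le p_{\max}\textstyle\sum_{i\ge1}4^{-i}=p_{\max}/3.$$
In any ideal experiment, $R_{\bar C'}$ is maximally mixed and independent of the rest, given $C'$. The acceptance probability is thus at most $4^{-\ell}$ if $C'=1$, and at most $4^{-m}\le4^{-\ell}$ if $C'=2$. Condition 5 now gives (11). ∎

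## VIII. Concluding Remarks

Under simulation-based security, both the erased qubits and the secrecy of their locations contribute to oblivious transfer. For $\epsilon_0\le\epsilon\le1/2$ the locations supply enough key, and the capacity is $(1+\epsilon)/3$. Under the stricter conditions of [1] and for $\epsilon<1/2$, the fixed-error message size is now known up to an additive constant.

Two cases remain open. The bounds of Theorem 1 do not coincide for $\epsilon<\epsilon_0$, and we do not determine the $\sqrt n$ term of $M^{\rm mal}_{\rm QOT}$ for $\epsilon\ge1/2$.

## Appendix: Evaluation of Lemmas 8 and 9

Put
$$p=\min\Big\{\delta,\frac\nu{1-\delta+\nu}\Big\},\qquad\sigma=\sqrt{n\epsilon(1-\epsilon)},\qquad i_p=n\epsilon+\sigma\Phi^{-1}(p).$$
Thus $p=\delta$ if $\nu\ge\delta$, and $p<\delta$ otherwise. Let $\zeta>0$ be the normal density at $\Phi^{-1}(p)$. The Berry–Esseen theorem and a Taylor expansion give, uniformly over integers $i_p+y$ with $|y|\le\log n$,
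$$\Gamma(i_p+y)=p+\frac{\zeta y+O(1)}\sigma.\tag{17}$$
Also, $\mathbb P[|S|>u_{\max}]$ is exponentially small in $n$.

For achievability we take $\ell=\lfloor\frac14\log n\rfloor-\ell_0$, where the integer $\ell_0\ge0$ satisfies $c_\epsilon4^{-\ell_0}\le p/2$. For the values of $m$ below, $\Gamma(m-\ell)\to p$. The lower bound on $\Gamma(m-\ell)$ in (10) therefore holds for large $n$.

*The case $\nu\ge\delta$.* The upper bound holds by definition. Take $m=M_{\rm QOT}-1$ and $\beta=1$. By (3), $m=i_p+O(1)$, so $\mathbb P[|S|=m]=\Theta(n^{-1/2})$. By (2), for large $n$,
$$\mathbb P[m\le|S|\le u_{\max}]\ge1-\delta+\mathbb P[|S|=m]-\mathbb P[|S|>u_{\max}]\ge1-\delta.$$
By (17), $\Gamma(m-\ell)=\delta-(\zeta\ell+O(1))/\sigma$. Since $\ell\to\infty$, this is eventually at most $\nu-c_\epsilon/\sqrt n$. Lemma 8 applies and proves the first part of Theorem 2.

*The case $\nu<\delta$.* Write $m=i_p+y$ and define
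$$\Xi(m)=(1-\delta)\Gamma(m-\ell)-\nu\big(1-\Gamma(m)\big),$$
which is nondecreasing in $m$. Since $(1-\delta)p=\nu(1-p)$, equation (17) gives, for $|y|,\ell\le\frac12\log n$,
$$\Xi(m)=\frac{(1-\delta+\nu)\zeta}{\sigma}\big[y-(1-p)\ell+O(1)\big].\tag{18}$$

For the converse, take $\ell=\lceil\frac14\log n\rceil$. Lemma 9 gives $\Xi(m)\le O(1/\sigma)$ for every achievable $m>\ell$. By (18) and monotonicity, $m\le i_p+(1-p)\ell+O(1)$.

For achievability, return to $\ell=\lfloor\frac14\log n\rfloor-\ell_0$ and take
$$m=\lfloor i_p+(1-p)\ell-y_0\rfloor,\qquad\beta=\frac{1-\delta}{\mathbb P[m\le|S|\le u_{\max}]},$$
where $y_0$ is a constant. Then $\beta\to(1-\delta)/(1-p)<1$. Up to an exponentially small term,
$$\frac\nu\beta-\Gamma(m-\ell)=-\frac{\Xi(m)}{1-\delta}.$$
By (18), this exceeds $c_\epsilon/\sqrt n$ if $y_0$ is large enough. Lemma 8 applies, and the two bounds give
$$M^{\rm mal}_{\rm QOT}=i_p+\frac{1-p}4\log n+O(1).\qquad∎$$
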